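\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\qed{\hfill$\Box$\medskip}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cB{\mathcal B}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\cF{\mathcal F}
\def\HH{\mathsf H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Recovery of a Generic Matrix from Its Distance Equation to the Set of Defective Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squared Frobenius distance from a generic matrix $A\in\C^{n\times n}$ to the set of matrices with multiple eigenvalues satisfies an algebraic equation of degree $n(n-1)^2$, the distance equation. We study the inverse problem. For $n\ge6$, we prove that this equation determines a generic complex matrix up to unitary similarity, transposition, complex conjugation and the maps $A\mapsto\alpha A+\beta I$, $|\alpha|=1$. These are isometries preserving the set in question, so none of them can be detected. The answer is different for the equation of degree $n(n-1)$ that governs real rank $1$ perturbations. For $n\ge5$, the equation of a generic real matrix is shared, up to the maps $A\mapsto\pm A+cI$, by exactly $2^{(n-1)(n-2)/2}$ orthogonal similarity classes.

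\textbf{Keywords:} Wilkinson's problem, defective matrix, distance equation, unitary similarity, inverse problem

\textbf{MSC 2010:} 15A18, 15A29, 14M10, 14M12
\end{abstract}

\section{Introduction}

Wilkinson's problem \cite{Wilkinson} asks for the distance $d(A,\mathbb D)$ from a matrix $A\in\C^{n\times n}$ to the set $\mathbb D$ of matrices with a multiple eigenvalue, which is the closure of the set of defective matrices. We use the Frobenius norm. The main characterizations of this distance involve singular values of parameter dependent matrices \cite{AlamBora,ABBO,Malyshev}; see \cite{NP} for a survey. We will need the following one.

\begin{theorem}[\cite{AlamBora,ABBO}]\label{ThAB}
If $A\notin\mathbb D$, then $d(A,\mathbb D)$ is the least singular value of $A-\lambda I$ at a point $\lambda\in\C$ where this singular value either is multiple or has orthogonal left and right singular vectors.
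\end{theorem}

Uteshev, Kalinina and Goncharova \cite{UKG} replace the minimization by a univariate \textbf{distance equation} for the critical values of the squared distance. For a real matrix and real rank $1$ perturbations, their equation is $\cF_A(z)=0$, where
\begin{equation}\label{eqF}
\cF_A(z):=\mathcal D_\lambda(\Phi_A(\lambda,z))/z^n,\quad
\Phi_A(\lambda,z):=\det\left[(\lambda I-A)(\lambda I-A^\top)-zI\right]
\end{equation}
and $\mathcal D_\lambda$ is the discriminant. For complex perturbations they eliminate two variables instead of one. We apply the latter construction to an arbitrary complex matrix. Put
$$\Theta(x,y,z):=\det\left[(A-xI)(A^\HH-yI)-zI\right],$$
and let $\cW_A(z)$ be the monic polynomial whose zeros are the $z$-components of the solutions of $\Theta=\Theta_x=\Theta_y=0$, $z\ne0$. We define it for the \emph{regular} matrices, those for which this system is nondegenerate in the sense of Section \ref{SDist}.

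How much of the matrix is retained in its distance equation? For the set of singular matrices the answer is classical. By the Eckart--Young theorem, the equation is $\det(zI-AA^\HH)=0$, and it determines $A$ up to the isometries $A\mapsto UAV$ of that set. Our main result is the counterpart of this fact for $\mathbb D$.

\begin{theorem}\label{ThMain}
Let $n\ge6$ and let $A\in\C^{n\times n}$ be generic. A regular matrix $\hat A\in\C^{n\times n}$ satisfies $\cW_{\hat A}=\cW_A$ if and only if
$$\hat A=U(\alpha A^\sharp+\beta I)U^\HH,\qquad A^\sharp\in\{A,\,A^\top,\,\overline A,\,A^\HH\},$$
where $U$ is unitary, $|\alpha|=1$ and $\beta\in\C$.
\end{theorem}

Real matrices are not generic in $\C^{n\times n}$, so this theorem does not cover them. For them we find exactly what the polynomial (\ref{eqF}) loses.

\begin{theorem}\label{ThReal}
Let $n\ge5$ and let $A\in\R^{n\times n}$ be generic.

{\rm(a)} For $\hat A\in\R^{n\times n}$, the polynomial $\cF_{\hat A}$ is a nonzero multiple of $\cF_A$ if and only if $\hat A=\pm A_1+cI$, where $c\in\R$ and $\Phi_{A_1}=\Phi_A$.

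{\rm(b)} The real matrices $A_1$ with $\Phi_{A_1}=\Phi_A$ form exactly $2^{(n-1)(n-2)/2}$ orthogonal similarity classes.
\end{theorem}

We briefly describe the closest earlier work. Distance polynomials of general varieties are studied in \cite{OS}. Within the real symmetric matrices, the critical distances to $\mathbb D$ are proportional to the eigenvalue gaps \cite{BKL}. The inverse problem is then that of recovering points from their unlabelled mutual distances, solved for generic configurations by Boutin and Kemper \cite{BK}.

For nonnormal matrices, inverse problems have been studied with much richer data. Greenbaum and Trefethen \cite{GT} showed that pseudospectra do not always determine the spectral norms of polynomials in $A$. Fortier Bourque and Ransford \cite{FBR} proved that all the singular values of all the matrices $A-\lambda I$, i.e.\ the whole polynomial $\Theta$, determine almost every $A$ up to a bounded number of unitary similarity classes. Theorem \ref{ThMain} uses only the unordered list of critical values, real and nonreal, without the points where they are attained. It also identifies the ambiguity exactly.

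The proof recovers the critical points from the first order variations of the critical values. The passage to a tangent space follows generic Torelli theorems \cite{Donagi} and Connelly's work on rigidity \cite{Connelly}. The use of pointwise products of subspaces comes from the cryptanalysis of algebraic codes \cite{CMP}. The central new step is Theorem \ref{ThSquare}, which computes the pointwise square of the space of variations.

Section \ref{SPrelim} collects the algebraic tools. In Section \ref{SDist} we construct $\cW_A$, and in Section \ref{SProp} we study the variations of its zeros. Theorems \ref{ThMain} and \ref{ThReal} are proved in Sections \ref{SRec} and \ref{SReal}. Section \ref{SEx} contains two examples.

\textbf{Notation.} \emph{Generic} means outside a proper algebraic subset. For a single complex matrix, this is a real algebraic subset of $\C^{n\times n}=\R^{2n^2}$. The space of complex polynomials of degree at most $d$ in the indicated variables is $\cP_d$, with $\cP_d=0$ for $d<0$. For spaces of functions, $U\cdot V$ is the span of all the products. If $U$ consists of functions on a finite set $\Gamma$, then $U^\perp$ consists of the functions $a$ with $\sum_{p\in\Gamma}a(p)u(p)=0$ for all $u\in U$. The symbol $\delta$ denotes a first order variation.

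\section{Algebraic Preliminaries}\label{SPrelim}

We start with the theorems of Noether and Cayley--Bacharach \cite{DGO,EGH}.

\begin{theorem}\label{ThCB}
Let $r$ forms of degrees $n_1,\dots,n_r$ have exactly $n_1\cdots n_r$ common zeros in $\mathbb P^r(\C)$. Denote their set by $\Sigma$ and fix homogeneous coordinates for each of them.

{\rm(a)} Every form vanishing on $\Sigma$ lies in the ideal generated by the given forms.

{\rm(b)} Put $s=n_1+\dots+n_r-r-1$. There is a nowhere vanishing function $c$ on $\Sigma$ with the following property for $0\le d\le s$. A function $a$ on $\Sigma$ satisfies $\sum_p a(p)\varphi(p)=0$ for all forms $\varphi$ of degree $d$ if and only if $a=c\,h|_\Sigma$ for a form $h$ of degree $s-d$.
\end{theorem}

The next result recovers coordinates from a space of functions.

\begin{theorem}\label{ThCoord}
Let $q$ be a polynomial of degree $2$ on $\C^r$, and let $m\ge1$. Let $\Gamma,\hat\Gamma\subset\C^r$ be finite sets, neither of which lies in the zero set of a nonzero polynomial of degree at most $\max(m+2,4)$. Let $b:\Gamma\to\hat\Gamma$ be a bijection such that, on $\Gamma$,
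$$q\circ b=q,\qquad c\,\cP_m=\hat c\,(\cP_m\circ b)$$
for some nowhere vanishing functions $c,\hat c$. Then $b$ is the restriction of an affine map $L$ with $q\circ L\equiv q$.
\end{theorem}

\textbf{Proof.} For a space $U$ of functions on $\Gamma$, put $\rho(U)=\{u\in U: qu\in U\}$. Let $2\le k\le m$. An equality $q\varphi=\psi$ on $\Gamma$ with $\varphi,\psi\in\cP_k$ is an identity of polynomials. Hence $\rho(c\cP_k)=c\cP_{k-2}$, and the same holds on $\hat\Gamma$. Thus $c\cP_k=\hat c(\cP_k\circ b)$ for all nonnegative $k=m,m-2,\dots$. Let $b_1,\dots,b_r$ be the components of $b$.

If $m$ is odd, take $k=1$. Then $\hat c=c\ell_0$ and $b_i=\ell_i/\ell_0$ with $\ell_0,\dots,\ell_r\in\cP_1$. The equality $\ell_0^2q=\ell_0^2\,q(\ell_1/\ell_0,\dots,\ell_r/\ell_0)$ holds on $\Gamma$ and has degree at most $4$, so it is an identity. Its right-hand side has degree at most $2$. Therefore $\ell_0$ is constant.

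If $m$ is even, $k=0$ shows that $\hat c/c$ is constant, and $k=2$ gives $\cP_2=\cP_2\circ b$. So $b_i=\varphi_i$ and $b_i^2=\psi_i$ with $\varphi_i,\psi_i\in\cP_2$. Then $\varphi_i^2\equiv\psi_i$, and $\deg\varphi_i\le1$.

In both cases $b$ extends to an affine map $L$. The polynomial $q\circ L-q\in\cP_2$ vanishes on $\Gamma$, and hence identically. \qed

\begin{theorem}\label{ThGen}
Let $\pi:X\to\C^N$ be a morphism of a nonsingular irreducible variety.

{\rm(a)} On a dense Zariski open subset of $X$, points with the same value of $\pi$ have the same image of the differential $d\pi$.

{\rm(b)} Let an algebraic group act on $X$, preserving $\pi$, with all orbits of dimension $k$. Suppose that points of a dense Zariski open set $\Omega$ with the same value of $\pi$ lie in one orbit. Then the whole fibre of $\pi$ through a generic point is one orbit.
\end{theorem}

\textbf{Proof.} Let $Y$ be the closure of $\pi(X)$. By the algebraic Sard theorem, a generic point is mapped to a nonsingular point of $Y$, and $d\pi$ maps onto the tangent space of $Y$ there. This proves (a).

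For (b), replace $\Omega$ by the union of its translates. The fibres of $\pi|_\Omega$ are orbits, so $\dim Y=\dim X-k$. The fibres in $X\setminus\Omega$ are unions of orbits, so $\dim\pi(X\setminus\Omega)\le\dim X-1-k$. Hence the fibre through a generic point misses $X\setminus\Omega$. \qed

\section{Distance Equation}\label{SDist}

We replace $A^\HH$ by an independent complex matrix $B$. No nonzero polynomial vanishes at all the pairs $(A,A^\HH)$. So a property of generic pairs $(A,B)$ holds for $(A,A^\HH)$ with generic $A$. Put
$$M=(A-xI)(B-yI)-zI,\qquad\Theta=\det M,$$
and consider the system
\begin{equation}\label{eqSys}
\Theta=0,\quad\Theta_x=0,\quad\Theta_y=0 .
\end{equation}
Let $f(x)$ and $g(y)$ be the monic characteristic polynomials of $A$ and $B$, with zeros $\lambda_i$ and $\mu_j$. Then $\Theta(x,y,0)=f(x)g(y)$.

Derivatives of $\Theta$ always refer to the variables $x,y,z$. \emph{Degrees, however, will be counted in the variables}
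$$x,\quad y,\quad w:=xy-z .$$
In these variables $\Theta=F(x,y,w):=\det(wI-xB-yA+AB)$, and
$$\Theta_x=F_x+yF_w,\qquad\Theta_y=F_y+xF_w .$$
So all three polynomials (\ref{eqSys}) have degree $n$, while $z$ has degree $2$.

Let $\cB_d$ be the space of polynomials in $x,y$ of degree at most $d$ in each variable. The substitution $z=0$ will be called \emph{reduction}. It maps $\cP_d$ onto $\cB_d$, with the kernel $z\cP_{d-2}$.

\textbf{Definition.} A pair $(A,B)$ is \emph{regular} if $f$ and $g$ have simple zeros and the system (\ref{eqSys}), homogenized in $x,y,w$ by a variable $t$, has exactly $n^3$ solutions in $\mathbb P^3$. Denote by $\Gamma$ the set of its affine solutions with $z\ne0$, and put
$$\cW_{A,B}(z)=\prod_{p\in\Gamma}(z-z(p)).$$
A matrix $A$ is regular if $(A,A^\HH)$ is, and then $\cW_A:=\cW_{A,A^\HH}$.

For a regular pair all the solutions are simple, by B\'ezout's theorem. In particular, $\Theta_z\ne0$ at the affine ones. The affine solutions with $z=0$ are the $n^2$ points $(x,y,z)=(\lambda_i,\mu_j,0)$, which we call \emph{nodes}.

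Let $F^\infty=\det(wI-xB-yA)$. Since $F^\infty(0,0,1)\ne0$, at $t=0$ the system is locally equivalent to $F^\infty=F^\infty_w=0$. Its solutions are simple, so there are $n(n-1)$ of them. Consequently,
$$\deg\cW_{A,B}=n^3-n^2-n(n-1)=n(n-1)^2 .$$

Regular pairs form a Zariski open set, on which the coefficients of $\cW_{A,B}$ are regular functions. Varying $A,B$ in the equality $\Theta(p)=0$, we get
\begin{equation}\label{eqVar}
\delta z(p)=-\delta\Theta(p)/\Theta_z(p),\qquad p\in\Gamma .
\end{equation}

A pair with simple spectra is simultaneously similar to
$$A=\diag(\lambda_i),\qquad B=G\diag(\mu_j)G^{-1}.$$
Put $H=(G^{-1})^\top$ and $O_{ij}=G_{ij}H_{ij}$. For $B=A^\HH$, the numbers $O_{ij}$ are the eigenvector overlaps of \cite{CM}. The Cauchy--Binet formula yields
\begin{equation}\label{eqExp}
\Theta=f(x)g(y)\sum_{k=0}^n(-z)^k\sum_{|J|=|K|=k}
\frac{\det G_{JK}\,\det H_{JK}}{\prod_{i\in J}(\lambda_i-x)\prod_{j\in K}(\mu_j-y)} ,
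\end{equation}
where $J$ and $K$ are sets of rows and columns. In particular, $\Theta_z(\lambda_i,\mu_j,0)=-f'(\lambda_i)g'(\mu_j)O_{ij}$. So $G$ has no zero entries if the pair is regular.

\begin{theorem}\label{ThReg}
Let $n\ge3$. A generic pair is regular, and the zeros of its polynomial $\cW_{A,B}$ are simple. This polynomial is irreducible over the field of rational functions of the entries. For every regular matrix $A$, the number $d^2(A,\mathbb D)$ is a zero of $\cW_A$.
\end{theorem}

\textbf{Proof.} We first show that all the projective solutions are simple for a generic pair. At a node the Jacobian of (\ref{eqSys}) is $\pm(f'g')^2\Theta_z$, which is generically nonzero.

Consider the solutions at infinity. The discriminant of the characteristic polynomial is an irreducible form of degree $n(n-1)$ in the entries. So a generic pencil $xB+yA$ meets $\mathbb D$ at exactly $n(n-1)$ ratios $x:y$, all with $xy\ne0$. By B\'ezout's theorem, the curves $F^\infty=0$ and $F^\infty_w=0$ meet transversally. At a common point, $(F^\infty_x,F^\infty_y)\ne0$ and $xF^\infty_x+yF^\infty_y=0$ by Euler's identity. Hence $xF^\infty_x-yF^\infty_y\ne0$. For the homogenized polynomials,
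$$x(tF_x+yF_w)-y(tF_y+xF_w)=t\,(xF_x-yF_y).$$
Thus the local ideal of the system contains $t$, and the solution is simple.

Now let $z\ne0$. Shifting $A$ and $B$ by scalar matrices, which accounts for two parameters, we assume $x=y=0$. Any case occurring only for a family of pairs of dimension at most $2n^2-3$ can then be discarded.

Suppose that the kernel of $M$ contains a plane, with a basis $V\in\C^{n\times2}$. Then $BV=U$ and $AU=zV$ for a matrix $U$ of rank $2$. The plane, $U$ and $z$ depend on $(2n-4)+2n+1$ parameters, and they impose $4n$ independent linear conditions on $(A,B)$. The dimension is at most $2n^2-3$, and we discard this case.

Otherwise $\adj M=\kappa v\xi$ with $\kappa\ne0$, and there are nonzero columns $u,v$ and rows $\xi,\eta$ such that
\begin{equation}\label{eqVec}
Bv=u,\quad Au=zv,\quad\xi A=\eta,\quad\eta B=z\xi .
\end{equation}
Here
$$\Theta_x=-\kappa\,\xi u,\qquad\Theta_y=-\kappa\,\eta v,\qquad\Theta_z=-\kappa\,\xi v .$$
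As a linear system for $(A,B)$, (\ref{eqVec}) has rank $4n-2$. It is consistent if and only if $\eta u=z\,\xi v$.

If $\xi v=0$ at a solution of (\ref{eqSys}), then $\xi$ and $\eta$ annihilate both $u$ and $v$. Such quadruples depend on at most $\max(4n-4,3n-1)=4n-4$ parameters, two of which are scalings. Together with $z$, the dimension is at most $(4n-6)+1+2n^2-(4n-2)=2n^2-3$. This case is discarded too.

So $\xi v\ne0$ and $\xi u=0$, and the columns $u,v$ are independent. We can therefore vary $\xi,\eta$ keeping $\xi v$ and $\eta u$ fixed, while $\xi u$ and $\eta v$ take arbitrary small values. The pair $(A,B)$ in (\ref{eqVec}) can be chosen to follow holomorphically. Since also $\Theta_z\ne0$, the equations (\ref{eqSys}) have independent differentials in $(A,B,x,y,z)$. By Sard's theorem their solutions are simple for a generic pair. Regularity follows.

For arbitrary $x,y$, formula (\ref{eqVar}) takes the form
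$$\delta z=(\xi\,\delta A\,u+\eta\,\delta B\,v)/\xi v,\quad\mbox{where}\quad Bv=yv+u,\ \ Au=xu+zv .$$
This differential determines the lines $\C u$ and $\C v$, and hence $x$ and $y$. So the values of $z$ at two different solutions cannot coincide identically in $(A,B)$.

Under the normalization $\xi v=1$, the rows $\xi,\eta/z$ are biorthogonal to the columns $v,u$. Such quadruples form one orbit of $GL_n(\C)$. By (\ref{eqVec}), the variety of all $(A,B,p)$ with $(A,B)$ regular and $p\in\Gamma$ is irreducible. As $z$ separates the points of a generic $\Gamma$, the polynomial $\cW_{A,B}$ is irreducible.

Finally, take $B=A^\HH$ and $(x,y,z)=(\lambda,\overline\lambda,d^2(A,\mathbb D))$ from Theorem \ref{ThAB}. Then either $\adj M=0$ or $\xi u=\eta v=0$. In both cases this point belongs to $\Gamma$. \qed

\section{Properties of the Distance Equation}\label{SProp}

In this section $n\ge6$. We first show that the critical points determine $\Theta$.

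\begin{theorem}\label{ThVanish}
Let the pair be regular.

{\rm(a)} If $\chi\in\cP_n$ vanishes on $\Gamma$, then it vanishes at the nodes. If, moreover, $\chi\in\cP_{n-2}$, then $\chi\equiv0$.

{\rm(b)} Any regular pair with the same set $\Gamma$ has the same polynomial $\Theta$.
\end{theorem}

\textbf{Proof.} Let $\chi\in\cP_d$, $d\le n$, vanish on $\Gamma$. The homogenization of $z\chi$ in degree $d+3$ is divisible by $t$, so it vanishes at all $n^3$ solutions. By Theorem \ref{ThCB}(a),
$$z\chi=h_0\Theta+h_1\Theta_x+h_2\Theta_y,\qquad h_i\in\cP_{d+3-n}.$$
Reduction gives $h_0fg+h_1f'g+h_2fg'=0$. Thus $f$ divides the reduction of $h_1$, whose degree in $x$ is at most $3<n$. This reduction is therefore zero. The same follows for $h_2$, and then for $h_0$. Dividing by $z$, we express $\chi$ through $\Theta,\Theta_x,\Theta_y$ with coefficients in $\cP_{d+1-n}$. This proves (a).

Apply (a) to the polynomials $\hat\Theta,\hat\Theta_x,\hat\Theta_y$ of the second pair. It follows that the two pairs have the same nodes, and hence the same $f$ and $g$. Then $\hat\Theta-\Theta=z\chi$, where $\chi\in\cP_{n-2}$ vanishes on $\Gamma$. So $\chi\equiv0$. \qed

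Let $\cT\subset\cP_n$ be the space of all the variations $\delta\Theta$ caused by variations of $A$ and $B$. If the spectra are simple, its reduction is
\begin{equation}\label{eqRed}
\{a(x)g(y)+f(x)b(y):\ \deg a<n,\ \deg b<n\}.
\end{equation}

The isospectral variations $\delta A=EA-AE$, $\delta B=0$ can be written explicitly. Put $\tilde M=(B-yI)(A-xI)-zI$. Then $\det\tilde M=\Theta$ and $\tilde M(B-yI)=(B-yI)M$. From $\delta M=E(M+zI)-(A-xI)E(B-yI)$ we obtain
$$\delta\Theta=\Theta\tr(M^{-1}\delta M)=z\tr\left[E(\adj M-\adj\tilde M)\right].$$
Denote by $\cS$ the span of the entries of $\adj M-\adj\tilde M$. Thus $z\cS\subset\cT$ and $\cS\subset\cP_{n-2}$.

\begin{theorem}\label{ThS}
For a generic pair:

{\rm(a)} the map $G\mapsto O=[O_{ij}]$ has rank $(n-1)^2$, and the reduction of $\cS$ is $\cB_{n-2}$;

{\rm(b)} $\cS\cdot\cS=\cP_{2n-4}$.
\end{theorem}

\textbf{Proof.} (a) The matrix $O$ is invariant under scalings of the rows and columns of $G$. So the rank is at most $(n-1)^2$. Consider
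\begin{equation}\label{eqArrow}
G=\begin{bmatrix}1&a_2\ \cdots\ a_n\\ \mathbf 1&I_{n-1}\end{bmatrix},\qquad s=1-\sum_j a_j ,
\end{equation}
where $\mathbf 1$ is the column of ones and the $a_j$ are small and nonzero. For distinct $i,j\ge2$, we have $G_{ij}=0$ and $H_{ij}=a_i/s\ne0$. Hence $\delta O_{ij}=H_{ij}\,\delta G_{ij}$. Within the family (\ref{eqArrow}), the $n-1$ functions $O_{1j}=-a_j/s$ have independent differentials. The rank is thus at least $(n-1)(n-2)+(n-1)=(n-1)^2$.

The isospectral variations amount to arbitrary variations of $G$. By the coefficient of $z$ in (\ref{eqExp}), the reduction of $\cS$ has dimension $(n-1)^2=\dim\cB_{n-2}$.

(b) The condition is Zariski open, so one example suffices. Take
$$A=\diag(\lambda_i),\qquad B=\diag(\mu_i)+\varepsilon C,$$
where $\lambda_i,\mu_i$ are generic and $C$ is a generic matrix with zero diagonal. Put
$$\ell_i=(\lambda_i-x)(\mu_i-y)-z=w-\mu_ix-\lambda_iy+\lambda_i\mu_i,\qquad\Pi=\ell_1\cdots\ell_n .$$
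Any four of the $\ell_i$ are linearly independent, and any three vanish at a single affine point $p_{ijk}$. At this point $x\ne\lambda_k$, since otherwise $z=0$ and $y=\mu_i=\mu_j$.

Since $\tilde M=(A-xI)^{-1}M(A-xI)$, the $(i,j)$ entry of $\adj M-\adj\tilde M$ equals $\Theta\,(M^{-1})_{ij}(\lambda_i-\lambda_j)/(\lambda_i-x)$. We have $M=\diag(\ell_i)+\varepsilon(A-xI)C$ and $\Theta=\Pi+O(\varepsilon^2)$. For $i\ne j$, expand $M^{-1}$ in powers of $\varepsilon$ and divide the entry by $-\varepsilon(\lambda_i-\lambda_j)C_{ij}$. The result is
$$\frac{\Pi}{\ell_i\ell_j}-\varepsilon\sum_{k\ne i,j}\frac{C_{ik}C_{kj}}{C_{ij}}\,\frac{(\lambda_k-x)\Pi}{\ell_i\ell_j\ell_k}+O(\varepsilon^2).$$
Subtract this from the same expression for $(j,i)$ and divide by $\varepsilon$. We see that the polynomials
$$e_{ij}=\frac{\Pi}{\ell_i\ell_j},\qquad
r_{ij}=\sum_{k\ne i,j}\left(\frac{C_{ik}C_{kj}}{C_{ij}}-\frac{C_{jk}C_{ki}}{C_{ji}}\right)\frac{(\lambda_k-x)\Pi}{\ell_i\ell_j\ell_k}$$
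are limits of elements of $\cS$ as $\varepsilon\to0$. All the differences in parentheses are nonzero. It suffices to prove that the pairwise products of these limits span $\cP_{2n-4}$.

Let $\mathcal E$ be the span of the products $e_{ij}e_{kl}$. We claim that
\begin{equation}\label{eqCodim}
\dim\cP_{2n-4}/\mathcal E\le4\binom n3 .
\end{equation}
Homogenize and divide by $\Pi^2$. We then deal with fractions $\psi/D$, where $D$ divides $\Pi^2$ and $\deg D=\deg\psi+4$. Those with constant $\psi$ belong to $\mathcal E/\Pi^2$. Suppose $\deg\psi>0$, so that $D$ has at least three distinct factors.

If $D$ has four distinct factors, they span all linear forms. Then $\psi/D$ is a sum of fractions with smaller denominators. If $D$ has just three distinct factors, they form a basis of linear forms together with $t$. Then, modulo fractions with smaller denominators, $\psi/D$ is a multiple of $t/(\ell_i^2\ell_j^2\ell_k)$ or of $t^2/(\ell_i\ell_j\ell_k)^2$. There are four such fractions for each unordered triple. Induction on $\deg D$ proves (\ref{eqCodim}).

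Now assign to a polynomial its values and differentials at all the points $p_{ijk}$. This is a linear map to a space of dimension $4\binom n3$. It annihilates $\mathcal E$, because each $e_{ij}$ vanishes at all these points.

The value of $r_{ij}$ at such a point is nonzero exactly when its triple contains $i$ and $j$. The differential of $e_{ik}$ is nonzero exactly when the triple contains $i$ and $k$. Hence, for distinct $i,j,k$:
\begin{itemize}
\item the product $r_{ij}e_{ik}$ vanishes at all the points, and its differential is nonzero only at $p_{ijk}$, where it is a nonzero multiple of $d\ell_j$;
\item the product $r_{ij}r_{ik}$ is nonzero at $p_{ijk}$ and vanishes at all the other points.
\end{itemize}
Permuting $i,j,k$, we see that the images of these products span the whole target space. By (\ref{eqCodim}), these products and $\mathcal E$ span $\cP_{2n-4}$. \qed

By (\ref{eqVar}), the variations of the zeros of the distance equation form the following space of functions on $\Gamma$:
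$$T=\Theta_z^{-1}\,\cT|_\Gamma .$$

\begin{theorem}\label{ThSquare}
For a generic pair, there is a nowhere vanishing function $c$ on $\Gamma$ such that
$$(T\cdot T)^\perp=c\,\cP_{n-5}|_\Gamma .$$
\end{theorem}

\textbf{Proof.} Let $\mathcal N$ consist of the polynomials in $\cP_{2n}$ that vanish at the nodes, and put
$$\mathcal K=\cT\cdot\cT+\Theta\cP_n+\Theta_x\cP_n+\Theta_y\cP_n .$$
By (\ref{eqRed}), $\mathcal K\subset\mathcal N$. We prove the equality by simplifying an arbitrary $\varphi\in\mathcal N$ modulo $\mathcal K$ in three steps. Division with remainder shows that an element of $\cB_d$ vanishing at the nodes has the form
\begin{equation}\label{eqDiv}
fa+gb,\qquad a,b\in\cB_d,\quad\deg_xa\le d-n,\quad\deg_yb\le d-n .
\end{equation}

First, write the reduction of $\varphi$ in the form (\ref{eqDiv}) with $d=2n$. Since $f$ and $f'$ are coprime, $b\in f\cB_n+f'\cB_n$. Similarly, $a\in g\cB_n+g'\cB_n$. The reductions of $\Theta,\Theta_x,\Theta_y$ are $fg,f'g,fg'$. So we may assume that $\varphi=z\varphi_1$ with $\varphi_1\in\cP_{2n-2}$.

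Second, take any $a(x),b(y)$ of degrees less than $n$. Choose $\tau_1,\tau_2\in\cT$ and $h\in\cP_n$ with the reductions $ag$, $fb$ and $ab$. The polynomial $\tau_1\tau_2-h\Theta\in\mathcal K$ is divisible by $z$. Since $\tau_1,\tau_2,\Theta$ vanish at the nodes, the value of the quotient at a node is $-a(\lambda_i)b(\mu_j)\Theta_z$. Linear combinations of such quotients take arbitrary values at the nodes. So we may assume that $\varphi_1$ vanishes there.

Third, write the reduction of $\varphi_1$ in the form (\ref{eqDiv}) with $d=2n-2$. The reduction of $\cT+\C\Theta$ contains $fy^k$ and $gx^k$ for $0\le k\le n$. By Theorem \ref{ThS}(a), the reduction of $\varphi_1$ is also the reduction of an element of $\cS\cdot(\cT+\C\Theta)$. As $z\cS\cdot(\cT+\C\Theta)\subset\mathcal K$, we may assume that $\varphi\in z^2\cP_{2n-4}$. By Theorem \ref{ThS}(b), the latter space is $(z\cS)\cdot(z\cS)\subset\mathcal K$.

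Thus $\mathcal K=\mathcal N$, and $T\cdot T=\Theta_z^{-2}\mathcal N|_\Gamma$. A function on $\Gamma$ annihilates $\mathcal N$ if and only if it can be extended to the nodes so as to annihilate $\cP_{2n}$. Extend it further by zero at infinity and apply Theorem \ref{ThCB}(b) with $s=3n-4$, $d=2n$. Up to a fixed nowhere vanishing factor, the functions in question are the restrictions of the forms of degree $n-4$ that vanish at the solutions at infinity.

These solutions are the transversal intersection of plane curves of degrees $n$ and $n-1$. By Theorem \ref{ThCB}(a), a form of degree $n-4$ vanishes on them if and only if it is divisible by $t$. Such forms correspond to $\cP_{n-5}$. \qed

\section{Recovery of the Matrix}\label{SRec}

We still assume $n\ge6$. The last ingredient is the passage from $\Theta$ to the pair.

\begin{theorem}\label{ThTheta}
Let $(A,B)$ be generic. Any pair with the same polynomial $\Theta$ is simultaneously similar to $(A,B)$ or to $(A^\top,B^\top)$.
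\end{theorem}

\textbf{Proof.} The second pair has the same $\lambda_i,\mu_j$. Let $\hat G,\hat H$ be its matrices in (\ref{eqExp}). The coefficient of $z$ shows that $O(\hat G)=O(G)$, and all these entries are nonzero. Scale $G$ and $\hat G$ so that their first rows and columns consist of ones. Such normalized matrices form a variety of dimension $(n-1)^2$. By Theorem \ref{ThS}(a), a generic $G$ leaves finitely many candidates for $\hat G$, and \emph{their list does not depend on $\lambda_i,\mu_j$}.

Suppose that a candidate violates one of the equalities
\begin{equation}\label{eqMinor}
\det\hat G_{JK}\det\hat H_{JK}=\det G_{JK}\det H_{JK},\qquad|J|=|K|=2 .
\end{equation}
At $x=y=0$, the reciprocals of the denominators in (\ref{eqExp}) are distinct monomials in $\lambda_i^{-1},\mu_j^{-1}$. So the coefficients of $z^2$ agree only for $(\lambda,\mu)$ in a proper algebraic subset. The triples $(G,\lambda,\mu)$ admitting such a candidate thus form a set of positive codimension. We may therefore assume (\ref{eqMinor}).

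For a rectangle with the rows $J=\{i,k\}$ and columns $K=\{j,l\}$, put $\omega(G)=G_{ij}G_{kl}/(G_{il}G_{kj})$. Then
$$\omega(G)\omega(H)=\frac{O_{ij}O_{kl}}{O_{il}O_{kj}},\qquad
(\omega(G)-1)(\omega(H)-1)=\frac{\det G_{JK}\det H_{JK}}{O_{il}O_{kj}} .$$
Hence $\omega(\hat G)$ equals $\omega(G)$ or $\omega(H)$. These two numbers are generically different. Indeed, $G_{ij}G_{kl}H_{il}H_{kj}-G_{il}G_{kj}H_{ij}H_{kl}$ is nonzero for the matrix (\ref{eqArrow}) and $i=j=2$, $k=l=3$. The other rectangles are obtained by permutations. So each rectangle has a well-defined type, $G$ or $H$.

Take two rows and three columns. The product of the three cyclically ordered ratios $\omega$ equals $1$ for each of $G,H,\hat G$. Two of the three rectangles have the same type, and therefore so does the third. The same applies to three rows and two columns. Any two rectangles are joined by a chain of such steps, so all have the same type.

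Consequently, $\hat G$ differs from $G$ or from $H$ by scalings of rows and columns. These two cases give $(A,B)$ and $(A^\top,B^\top)$. \qed

\textbf{Proof of Theorem \ref{ThMain}.} Let $\mathfrak G$ be the group generated by simultaneous similarities, simultaneous transposition, the interchange of $A$ and $B$, and the maps
\begin{equation}\label{eqAff}
(A,B)\mapsto(\alpha A+\beta I,\ \alpha^{-1}B+\gamma I),\qquad\alpha\ne0 .
\end{equation}
The first two operations preserve $\Theta$. The last two act on it by affine changes of $x,y,w$ that preserve $z$. So $\mathfrak G$ preserves regularity and $\cW_{A,B}$, which proves the ``if'' part.

Every orbit of a regular pair has dimension $(n^2-1)+3$. Indeed, only finitely many maps (\ref{eqAff}) preserve both spectra. Also, only scalar matrices commute with both $A$ and $B$, since $G$ has no zero entries.

Let $\pi$ assign to a regular pair the coefficients of $\cW_{A,B}$. Take a dense Zariski open set on which the conclusions of Theorems \ref{ThGen}(a), \ref{ThReg}, \ref{ThSquare} and \ref{ThTheta} hold. Consider two of its pairs with the same distance equation. As the zeros are simple, there is a unique bijection $b:\Gamma\to\hat\Gamma$ preserving $z$.

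Simple zeros serve as local coordinates in the space of monic polynomials. Hence Theorem \ref{ThGen}(a) gives $T=\hat T\circ b$. By Theorem \ref{ThSquare},
$$c\,\cP_{n-5}=\hat c\,(\cP_{n-5}\circ b)\quad\mbox{on }\Gamma .$$
Since $\max(n-3,4)\le n-2$, Theorem \ref{ThVanish}(a) allows us to apply Theorem \ref{ThCoord} with $q=xy-w$ and $m=n-5$. So $b$ extends to an affine map preserving $xy-w$. Comparison of the quadratic terms shows that it acts as $(x,y)\mapsto(\alpha x+\beta,\alpha^{-1}y+\gamma)$, possibly after the interchange of $x$ and $y$.

After applying an element of $\mathfrak G$ to the first pair, we thus have $\Gamma=\hat\Gamma$. Theorem \ref{ThVanish}(b) gives $\Theta=\hat\Theta$. Theorem \ref{ThTheta}, applied to the second pair, puts both pairs in one orbit. By Theorem \ref{ThGen}(b), this remains true when one pair is generic and the other is merely regular.

Apply this to $(A,A^\HH)$ and $(\hat A,\hat A^\HH)$. For some nonsingular $S$ and some choice of $A^\sharp$,
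$$\hat A=S(\alpha A^\sharp+\beta I)S^{-1},\qquad\hat A^\HH=S\left(\alpha^{-1}(A^\sharp)^\HH+\gamma I\right)S^{-1}.$$
The diameters of the spectra give $|\alpha|=1$, and then the traces give $\gamma=\overline\beta$. It follows that $S^\HH S$ commutes with $A^\sharp$. So $S$ can be replaced by its unitary polar factor. \qed

\begin{cor}
For $n\ge6$ and generic $A\in\C^{n\times n}$, the distance equation determines the spectrum and all the pseudospectra up to one common isometry of the plane. It also determines the condition numbers of the eigenvalues, and the distance from $A$ to the matrices of any given Jordan structure with unspecified eigenvalues.
\end{cor}

\section{Real Perturbations}\label{SReal}

Let $n\ge5$. In this section degrees are counted in the variables $\lambda$ and $w=\lambda^2-z$, while the derivatives $\Phi_\lambda,\Phi_z$ refer to $\lambda,z$. Then
$$\Phi_A=\det\left[wI-\lambda(A+A^\top)+AA^\top\right]$$
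belongs to the set
$$\mathcal V=\{\Phi\in\cP_n:\ \Phi|_{z=0}=f(\lambda)^2,\ f\mbox{ monic of degree }n\}.$$
Reduction maps $\cP_n$ onto the polynomials in $\lambda$ of degree at most $2n$, with the kernel $z\cP_{n-2}$. So $\mathcal V$ is isomorphic to $\C^n\times\cP_{n-2}$.

\begin{theorem}\label{ThCurve}
The polynomials $\Phi_A$, $A\in\R^{n\times n}$, are Zariski dense in $\mathcal V$. For generic $\Phi\in\mathcal V$, the projective curve $\Phi=0$ is nonsingular, and the system $\Phi=\Phi_\lambda=0$ has $n^2$ simple projective solutions, all affine. They are the $n$ points $(\lambda,z)=(\lambda_i,0)$ with $f(\lambda_i)=0$, and a set $\Gamma$ of $n(n-1)$ points with distinct nonzero values of $z$.
\end{theorem}

\textbf{Proof.} Let $A$ be upper triangular, with distinct diagonal entries $\lambda_i$ and off-diagonal entries $a_{ij}$. Put $\ell_i=(\lambda-\lambda_i)^2-z\in\cP_1$ and $\Pi=\ell_1\cdots\ell_n$. Then
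$$\Phi_A=\Pi-z\sum_{i<j}a_{ij}^2\frac{\Pi}{\ell_i\ell_j}+O(\|a\|^3).$$
Indeed, similarities by diagonal sign matrices exclude the linear and the mixed quadratic terms, and the coefficient of $a_{ij}^2$ is found from a $2\times2$ block.

No three of the lines $\ell_i=0$ meet. Evaluation at their pairwise intersections shows that the polynomials $\Pi/(\ell_i\ell_j)$ form a basis of $\cP_{n-2}$. The diagonal of $A$ controls $f$. So the differential of $A\mapsto\Phi_A\in\mathcal V$ has full rank when all the $a_{ij}$ equal a small $\varepsilon\ne0$. This proves density.

For generic $\Phi$, the leading form has $n$ distinct linear factors, the zeros of $f$ are simple, and $\Phi_z(\lambda_i,0)\ne0$, since all this holds for $\Pi$. The leading form of $\Phi_\lambda$ is $2\lambda$ times the $w$-derivative of that of $\Phi$. So the system has no solutions at infinity, and its solutions $(\lambda_i,0)$ are simple. The curve is nonsingular at infinity and at $z=0$.

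At any point with $z\ne0$, the variations $\delta\Phi\in z\cP_1$ change the value and the differential of $\Phi$ arbitrarily. By Sard's theorem, a generic curve is nonsingular there and the solutions are simple. On $z\cP_1$, the functionals $\delta z(p)=-\delta\Phi(p)/\Phi_z(p)$ are different for different $p$. So the values $z(p)$ are generically distinct. \qed

\textbf{Proof of Theorem \ref{ThReal}(a).} For fixed $z$, the polynomial $\Phi$ is monic in $\lambda$. Hence, for generic $\Phi\in\mathcal V$,
$$\mathcal D_\lambda(\Phi)=\mathrm{const}\cdot z^n\prod_{p\in\Gamma}(z-z(p)),\qquad\mathrm{const}\ne0 .$$
Thus $\cF=\mathcal D_\lambda(\Phi)/z^n$ is a polynomial of degree at most $n(n-1)$ throughout $\mathcal V$. On the open set where this degree is attained, let $\pi(\Phi)$ be the monic multiple of $\cF$. The substitutions $\lambda\mapsto\pm\lambda+c$ preserve $\mathcal V$ and $\cF$, and all their orbits have dimension $1$. This gives the ``if'' part.

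Let $\Phi$ be generic. The variations $\delta\Phi$ in $\mathcal V$, together with $\Phi$, span all the elements of $\cP_n$ that vanish at the points $(\lambda_i,0)$. Let $T$ be the space of variations of the zeros $z(p)$. As at the end of the proof of Theorem \ref{ThSquare}, Theorem \ref{ThCB}(b) with $s=2n-3$, $d=n$ yields
$$T^\perp=c_0\,\cP_{n-3}|_\Gamma$$
for a nowhere vanishing function $c_0$.

Let $\chi\in\cP_d$, $d\le n$, vanish on $\Gamma$. By Theorem \ref{ThCB}(a), $z\chi=h_0\Phi+h_1\Phi_\lambda$ with $h_i\in\cP_{d+2-n}$. Reduction gives $h_0f^2+2h_1ff'=0$. So $f$ divides the reduction of $h_1$, whose degree in $\lambda$ is at most $4<n$. Hence both $h_i$ are divisible by $z$. It follows that $\chi$ vanishes at the points $(\lambda_i,0)$, and that $\chi\equiv0$ if $d<n$. Exactly as in Theorem \ref{ThVanish}(b), the set $\Gamma$ determines $\Phi$.

Suppose that generic $\Phi,\hat\Phi$ have the same value of $\pi$. By Theorem \ref{ThGen}(a), the bijection $\Gamma\to\hat\Gamma$ preserving $z$ identifies $T$ with $\hat T$. Theorem \ref{ThCoord} applies with $q=\lambda^2-w$ and $m=n-3$, since $\max(m+2,4)\le n-1$. An affine map preserving $\lambda^2-w$ acts as $\lambda\mapsto\pm\lambda+c$. Therefore $\hat\Phi(\lambda,z)=\Phi(\pm\lambda+c,z)$ for some $c$.

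By Theorem \ref{ThGen}(b), genericity of $\hat\Phi$ is not needed. For real polynomials, the coefficient of $\lambda^{2n-1}$ shows that $c$ is real. Theorem \ref{ThCurve} allows us to take $\Phi=\Phi_A$ with generic real $A$. \qed

For part (b) we use the count of definite determinantal representations of a plane curve \cite{HV,Vinnikov}; see also \cite{PSV}.

\begin{theorem}\label{ThHV}
Let $S,R$ be real symmetric $n\times n$ matrices such that the complex projective curve $\det(wI-\lambda S+tR)=0$ is nonsingular. The pairs of real symmetric matrices giving the same determinant form exactly $2^{(n-1)(n-2)/2}$ classes under simultaneous orthogonal similarity.
\end{theorem}

\textbf{Proof of Theorem \ref{ThReal}(b).} Let $S,R$ be real symmetric with $\det(wI-\lambda S+R)=\Phi_A$. By Theorems \ref{ThCurve} and \ref{ThHV}, it suffices to show that there is a unique real $A_1$ with
$$A_1+A_1^\top=S,\qquad A_1A_1^\top=R .$$
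This is a factorization problem of the kind treated in \cite{HS}. We give a direct argument.

Put $Q(\lambda)=\lambda^2I-\lambda S+R$, so that $\det Q=f^2$. Since the curve is nonsingular, the kernel of $Q(\lambda_i)$ is spanned by one vector $v_i$. Any solution $A_1$ satisfies $Q=(\lambda I-A_1)(\lambda I-A_1^\top)$. So its characteristic polynomial is $f$, and $A_1^\top v_i=\lambda_iv_i$. This proves uniqueness.

For existence, observe that
\begin{equation}\label{eqIso}
v_i^\top\left[(\lambda_i+\lambda_j)I-S\right]v_j=0\quad\mbox{for all }i,j .
\end{equation}
For $i\ne j$, this follows from $v_i^\top[Q(\lambda_i)-Q(\lambda_j)]v_j=0$. For $i=j$, it expresses $(\det Q)'(\lambda_i)=0$, because $\adj Q(\lambda_i)$ is a nonzero multiple of $v_iv_i^\top$.

Suppose that $\sum c_iv_i=0$, and put $u=\sum c_i\lambda_iv_i$. By (\ref{eqIso}), $u^\top v_j=0$ for all $j$. The span of the $v_j$ is closed under conjugation, so $u^\top\overline u=0$ and $u=0$. Iteration gives $\sum c_i\lambda_i^kv_i=0$ for all $k$, whence all the $c_i$ vanish.

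So the $v_i$ form a basis, and $Cv_i=\lambda_iv_i$ defines a real matrix $C$. By (\ref{eqIso}), $C+C^\top=S$. The equalities $Q(\lambda_i)v_i=0$ give $R=(S-C)C=C^\top C$. We take $A_1=C^\top$. \qed

\section{Examples}\label{SEx}

\begin{example}
Recover a regular matrix $A\in\C^{2\times2}$ from $\cW_A$.
\end{example}

\textbf{Solution.} After a shift and a unitary similarity, $A=\left[\begin{smallmatrix}\lambda&\tau\\0&-\lambda\end{smallmatrix}\right]$. Then
$$\Theta=(x^2-\lambda^2)(y^2-\overline\lambda^{\,2})-z\left(2xy+2|\lambda|^2+|\tau|^2\right)+z^2 .$$
The two points of $\Gamma$ lie on the line $x=y=0$, and
$$\cW_A(z)=z^2-\left(2|\lambda|^2+|\tau|^2\right)z+|\lambda|^4 .$$
This gives $|\lambda|$ and $|\tau|$. So the conclusion of Theorem \ref{ThMain} also holds for $n=2$. \qed

\begin{example}
Show that genericity cannot be omitted from Theorem \ref{ThReal}(a).
\end{example}

\textbf{Solution.} For $A=\diag(\lambda_j)$ one has $\Phi_A=\prod_j[(\lambda-\lambda_j)^2-z]$, and
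$$\cF_A(z)=4^n\prod_{j<k}(\lambda_j-\lambda_k)^4\left[(\lambda_j-\lambda_k)^2-4z\right]^2 .$$
Bloom's sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ \cite{Bloom} have the same differences, namely $1,2,\dots,13,16,17$. The two diagonal matrices thus have the same distance equation. Their spectra are not related by a shift or a reflection. \qed

\section{Conclusion}

For generic complex matrices of order $n\ge6$, the distance equation is a complete invariant with respect to the evident isometries of $\mathbb D$. For generic real matrices of order $n\ge5$, the equation for real rank $1$ perturbations determines the singular values of $A-\lambda I$ along the real axis, up to a shift and a reflection of that axis. It leaves exactly $2^{(n-1)(n-2)/2}$ orthogonal similarity classes.

Our argument does not cover the orders $n=3,4,5$ in the complex case and $n=3,4$ in the real one. We also leave open whether the equation for complex perturbations of a \emph{real} matrix separates the classes of Theorem \ref{ThReal}(b) up to transposition.

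\end{document}
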